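# Counting Spurious Classes in Mixtures of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a mixture model for functional data leaves out part of the within-curve correlation, it must express that correlation through additional classes. We determine how many classes are needed to imitate, in total variation, a single Gaussian process observed with noise at $N\to\infty$ random times. The process has continuous paths, uniformly bounded eigenfunctions, and eigenvalues asymptotic to $aq^{-\alpha}$ with $\alpha>1$. Under working independence, and for a fixed or slowly growing number of curves, we find the first two terms of the logarithm of this number. Their orders are $N^{1/\alpha}$ and $N^{1/(2\alpha-1)}$, their constants are explicit, and non-Gaussian classes improve neither term. For $\alpha\ge2$ and $N^{o(1)}$ curves, we also find the leading term when each class may keep $N^\beta$ eigenfunctions of its own, for all $\beta\ge 0$ other than two transition points. The leading terms extend to finite mixtures of such processes when the number of curves tends to infinity.

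**Keywords:** Working independence, Number of components, Gaussian process, Functional principal component analysis, Common information

## 1 Introduction

A mixture of Gaussian processes explains the variation among curves in two ways: through a latent class, and through the principal component scores within a class (James and Sugar, 2003). Huang et al. (2014) developed kernel estimation procedures for two versions of this model. The first treats the observations on a curve as independent given its class. The second gives each class its own eigenfunctions, a few of which are retained.

For an illustration, consider their analysis of supermarket data. They first select three classes, and then keep enough eigenfunctions to explain 85 percent of the variation within a class. These two choices interact, because correlation that is left out of the classes can only be reproduced by the class label. Suppose that the population is a single Gaussian process. How many classes does working independence need before it becomes hard to distinguish from the truth? How does this number fall when each class is allowed $Q$ eigenfunctions?

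It is known that misspecified components can distort a longitudinal mixture analysis and create spurious classes (Bauer and Curran, 2003; Heggeseth and Jewell, 2013; Gilthorpe et al., 2014). For univariate normal location mixtures, Polyanskiy and Wu (2020) and Ma et al. (2024) studied the number of components needed for a given accuracy, and the latter determined it up to constant factors. Austin (2018) approximated general distributions by mixtures of product measures in a transportation metric, which is weaker than total variation.

The closest results are in information theory. Wyner (1975) and Han and Verdú (1993) related the required number of components to a mutual information. Xu et al. (2016) treated equicorrelated normal vectors, Yu and Tan (2018) proved a strong converse, and Watanabe and Hayashi (2014) found second-order terms for a class of discrete channels. These theorems concern independent repetitions of a fixed source or channel, and the second-order terms have the size of the standard deviation of a log-likelihood ratio. For a Gaussian process, random sampling of classes and the information bound of Seeger et al. (2008) lead to a first-order upper bound. To our knowledge, no matching lower bound was available.

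In this paper, we prove that this first-order bound is sharp under polynomial decay of the eigenvalues, and we find the next term. For a fixed number of curves, that term is polynomially larger than the standard deviation just mentioned. It arises because a large number of weak eigenvalues can be lowered with only a bounded effect on the likelihood ratio. For decay at least as fast as that of Brownian motion, we then find the trade-off between classes and eigenfunctions away from two transition points. Between these points, the optimal rate is attained by classes that share one mean function and have randomly chosen eigenfunctions.

Section 2 defines the models and states the results. Section 3 constructs the approximating mixtures. Section 4 treats Brownian motion and inhomogeneous populations, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Model and Number of Classes

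Let $X_1,\dots,X_n$ be independent copies of a Gaussian process $X$ with mean $\mu$ on a compact interval. We observe
$$y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,N,\tag{2.1}$$
where the errors are independent $N(0,\sigma^2)$, independent of the curves, and $\sigma>0$. The following conditions are assumed throughout.

**(C1)** The times $t_{ij}$ are independent with a common law $\nu$, and are independent of the curves and errors.

**(C2)** $X$ has continuous paths. The orthonormal eigenfunctions $v_q$ of its covariance in $L^2(\nu)$ are uniformly bounded.

**(C3)** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $q^\alpha\lambda_q\to a>0$ for some $\alpha>1$.

Let $P$ be the law of the data $(t_j,y_j)_{j\le N}$ on one curve. A *working model with $Q$ eigenfunctions* has the same law of times. It chooses a class $c\in\{1,\dots,C\}$ with probability $\rho_c$, independently of the times, and sets
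$$y_j=\mu_c(t_j)+\sum_{q=1}^Q\xi_{qc}v_{qc}(t_j)+\epsilon_j^*.\tag{2.2}$$
Given the class and the times, the $\xi_{qc}\sim N(0,\lambda_{qc})$ and $\epsilon_j^*\sim N\{0,\sigma_c^{*2}(t_j)\}$ are independent. All parameters may depend on $n$ and $N$. The functions are only required to be measurable, with $\sigma_c^*>0$. The case $Q=0$ is the working independence model of Huang et al. (2014).

Fix $\varepsilon\in(0,1)$. Let $C_Q$ be the smallest $C$ for which some law $F$ of the form (2.2) satisfies
$$\mathrm{TV}(P^n,F^n)\le\varepsilon.$$
Equivalently, every test of $P$ against $F$ from $n$ curves has error probabilities with sum at least $1-\varepsilon$. Define $C_*$ in the same way for classes in which the pairs $(t_j,y_j)$ are independent, with an arbitrary conditional density $f_c(y\mid t)$. Thus $C_*\le C_0$.

Let $\Phi$ be the standard normal distribution function, and put
$$z=\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big),\qquad b=\frac{aN}{\sigma^2},\qquad I_N=\frac12\sum_q\log\Big(1+\frac{N\lambda_q}{\sigma^2}\Big)\sim\frac{\pi\, b^{1/\alpha}}{2\sin(\pi/\alpha)}.$$
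All limits are as $N\to\infty$, and $\tilde O$ hides a power of $\log N$.

**Theorem 1** *Suppose (C1)–(C3) hold and $1\le n\le N^\gamma$ for a fixed $\gamma$. Then both $\log C_0$ and $\log C_*$ are equal to*
$$I_N-\{1+o(1)\}D_{n,N}+\tilde O(R_N),$$
*where $R_N=N^{1/(2\alpha)}+N^{2/\alpha-1}$ and*
$$D_{n,N}=\frac{\alpha}{2(\alpha-1)}\left\{\frac{4(2\alpha-1)z^2}{\alpha n}\right\}^{\frac{\alpha-1}{2\alpha-1}}b^{\frac1{2\alpha-1}}.$$
*The remainder $\tilde O(R_N)$ is $o(D_{n,N})$ if $\gamma<\min\left\{\frac1{2\alpha(\alpha-1)},\frac{2(\alpha-1)}\alpha\right\}$, and in particular if $n$ is fixed.*

The leading term depends on neither $n$ nor $\varepsilon$. For any fixed $\delta\in(0,1)$, a suitable mixture of $e^{(1+\delta)I_N}$ classes is asymptotically indistinguishable from $P$ on polynomially many curves. Every mixture of $e^{(1-\delta)I_N}$ such classes can be distinguished from $P$ on one curve, with error probabilities tending to zero.

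**Theorem 2** *Suppose (C1)–(C3) hold with $\alpha\ge2$, and $\log n=o(\log N)$. Let $Q=\lfloor N^\beta\rfloor$.*

*(a) If $0\le\beta<1/\alpha$, then $\log C_Q\sim I_N$.*

*(b) If $1/\alpha<\beta<2/(2\alpha-1)$, then*
$$\log C_Q\sim\frac1{4(2\alpha-1)}\Big(\frac\alpha{\alpha-1}\Big)^{2\alpha}\frac{b^2}{Q^{2\alpha-1}}.$$
*This rate is attained by classes that all have mean $\mu$ and error variance $\sigma^2$.*

*(c) If $\beta>2/(2\alpha-1)$, then $C_Q=1$ for all large $N$.*

**Remark.** A natural construction keeps the first $Q$ true eigenfunctions in every class and samples the class means from the rest of the process. The corresponding information is $\frac12\sum_{q>Q}\log(1+N\lambda_q/\sigma^2)$, which has order $NQ^{1-\alpha}$ in case (b). The optimal value of $\log C$ is smaller by a factor of order $Q^\alpha/N$, a positive power of $N$.

## 3 Approximation Procedures

Subtracting $\mu$ and dividing by $\sigma$ preserves each working family, so we take $\mu=0$ and $\sigma=1$. Write $X=\sum_q\lambda_q^{1/2}Z_qv_q$ with independent standard normal $Z_q$.

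By convexity and Pinsker's inequality, deleting the terms with $q>\bar q$ changes $P$ by at most $(N\sum_{q>\bar q}\lambda_q)^{1/2}$ in total variation. We take $\bar q$ to be a sufficiently large power of $N$. The change is then $o(1/n)$, and $I_N$ changes by $o(1)$. In this section and the Appendix, $X$ and $P$ refer to the truncated process. Put
$$\ell=\log N,\qquad x_q=N\lambda_q,\qquad h_q=\frac{x_q}{1+x_q},\qquad J=\sum_qh_q\asymp N^{1/\alpha}.$$

### 3.1 Sampling the Classes

Both procedures first construct a continuous mixture and then sample from it. We use the following form of the soft covering lemma (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006).

**Lemma 1** *Let $\bar F$ be the mixture of densities $f_W$ over a random index $W$, and let $r$ be any probability density. Suppose that $\log(f_W/r)>u$ has probability at most $\eta$ when $W$ is drawn first and the data are drawn from $f_W$. Then some equally weighted mixture of $C$ of the densities $f_w$ is within $\eta+(e^u/C)^{1/2}$ of $\bar F$ in total variation.*

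### 3.2 Working Independence

Let $d_q=\min(h_q,\tau)$, where $\tau$ solves
$$n\sum_qd_q^2=8z^2.\tag{3.1}$$

*Step 1:* Lower each eigenvalue $\lambda_q$ to $\lambda_q-d_q/N$.

*Step 2:* Draw $C$ independent paths of the resulting process, and use them as class means with equal weights.

*Step 3:* Give every class the variance function $1+N^{-1}\sum_qd_qv_q^2(t)$.

The weights $d_q$ maximize $\sum d_q$ subject to (3.1) and $d_q\le h_q$. Related extremal problems occur in minimax testing (Ingster and Suslina, 2003) and in relaxed common information (Sula and Gastpar, 2022).

Put $L=(b/\tau)^{1/\alpha}$. Since $\tau\to0$, condition (C3) gives
$$\sum d_q\sim\frac\alpha{\alpha-1}\tau L,\qquad\sum d_q^2\sim\frac{2\alpha}{2\alpha-1}\tau^2L.$$
Solving (3.1) yields
$$D:=\tfrac12\sum d_q\sim D_{n,N},\qquad L\asymp(nN^2)^{1/(2\alpha-1)},\qquad n\tau^2\asymp1/L.\tag{3.2}$$
In particular, $J/L$ and $L/(nN^2)$ are *polynomially small*, that is, $O(N^{-\delta})$ for some $\delta>0$.

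### 3.3 Classes with Their Own Eigenfunctions

Consider case (b) of Theorem 2. Fix a small $\eta>0$ and put
$$q_0=\lfloor(1-\eta)(\alpha-1)Q/\alpha\rfloor,\qquad\theta=x_{q_0},\qquad M=\lfloor QN^{1/10}\rfloor.$$
Cut the indices $q_0<q\le M$ into $O(\ell^2)$ blocks at the points $q_0(1+1/\ell)^l$. Let block $l$ have size $M_l$ and largest value $\bar x_l$ of $x_q$. Put $r_l=\lceil M_l\bar x_l/\theta\rceil\le M_l$ and $r_\infty=\lceil Q/\ell\rceil$.

*Step 1:* Draw a block diagonal matrix $\Omega$ with independent blocks as follows.

- On $q\le q_0$, it is the identity.
- On block $l$, it is $M_l/r_l$ times a uniformly random orthogonal projection of rank $r_l$.
- On the last block $q>M$, it is the average of $r_\infty$ independent matrices $ZZ^T$, with $Z$ standard normal.

*Step 2:* Define a class by (2.1), with the scores $(Z_q)$ distributed as $N(0,\Omega)$.

*Step 3:* Repeat independently $C$ times, and use equal weights.

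Since $\sum_l r_l\sim q_0/(\alpha-1)$, the rank of $\Omega$ is $\{1-\eta+o(1)\}Q$. Each class therefore has the form (2.2) for large $N$.

## 4 Example and Application

### 4.1 Brownian Motion

For Brownian motion on $[0,1]$ with uniform times, $v_q(t)=\sqrt2\sin\{(q-\frac12)\pi t\}$ and $\lambda_q=\{(q-\frac12)\pi\}^{-2}$. Hence $I_N=\frac12\log\cosh(\sqrt N/\sigma)$. If $n\le N^\gamma$ with $\gamma<1/4$, Theorem 1 gives
$$\log C_0=\frac{\sqrt N}{2\sigma}-\{1+o(1)\}\Big(\frac{6z^2N}{\pi^2\sigma^2n}\Big)^{1/3}.$$
For fixed $n$ the correction has order $N^{1/3}$, while the log-likelihood ratio in Lemma 1 fluctuates on the scale $N^{1/4}$. For $n=N^{o(1)}$, Theorem 2 gives Table 1.

**Table 1:** Brownian motion with $Q=\lfloor N^\beta\rfloor$ eigenfunctions per class

| | $\beta<1/2$ | $1/2<\beta<2/3$ | $\beta>2/3$ |
|---|---|---|---|
| Leading term of $\log C_Q$ | $\sqrt N/(2\sigma)$ | $4N^2/(3\pi^4\sigma^4Q^3)$ | $0$ |

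### 4.2 Inhomogeneous Populations

**Corollary 1** *Let the true law be a fixed finite mixture, with positive weights, of processes that each satisfy (C1)–(C3). Their means, eigenfunctions and constants $(a,\alpha)$ may differ. Suppose $n\to\infty$.*

*(i) If $n\le N^\gamma$, then $\log C_0$ and $\log C_*$ are asymptotic to the largest value of $I_N$ among the components.*

*(ii) Suppose every component is covered by one of the cases of Theorem 2, and at least one by (a) or (b). Then $\log C_Q$ is asymptotic to the largest of the corresponding expressions.*

A rule that retains a fixed fraction, less than one, of each true component's variation selects a bounded $Q$. When all exponents are at least 2 and $n=N^{o(1)}$, such a choice leaves the leading term of the logarithm of the number of classes the same as under working independence.

## 5 Discussion

We have quantified the cost of omitted correlation in terms of latent classes. The numbers $C_Q$ measure how well a model can represent the distribution of the curves. They are not the numbers selected by AIC or BIC, and the tests in our lower bounds use knowledge of both $P$ and $F$.

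Several cases remain open. Theorem 2 does not cover its two transition points, exponents $1<\alpha<2$, or polynomially many curves. Theorem 1 identifies the second term only when it exceeds the stated remainder. Sparse designs, in which $N$ is fixed and $n\to\infty$, require different methods.

## Appendix

### Notation and tools

Constants implied by $\lesssim$ never depend on a working class. An event is *overwhelming* if its complement has probability $O(N^{-k})$ for every $k$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm of a function and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Bounds on functions hold $\nu$-almost everywhere.

Put $V=(v_q(t_j))_{j,q}$, $\Lambda=\mathrm{diag}(\lambda_q)$, $K=V\Lambda V^T$ and $\Sigma=\mathbf I+K$. Given the times, $P$ has the $N(0,\Sigma)$ density, denoted by $p$. We use four standard results.

**(T1)** (Anderson, 1955.) If $Z$ is centered Gaussian and $Z'$ is independent of $Z$, then $\Pr(Z+Z'\in S)\le\Pr(Z\in S)$ for every closed symmetric convex set $S$.

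**(T2)** (A consequence of the matrix Bernstein inequality; Tropp, 2012.) Suppose $\psi(t)$ has dimension polynomial in $N$, $|\psi|^2\lesssim N^{1-\delta}$, and $E\psi\psi^T\preceq\mathbf I$. Then the event $\|N^{-1}\sum_j\psi(t_j)\psi(t_j)^T-E\psi\psi^T\|\le1/\ell$ is overwhelming.

**(T3)** (de Jong, 1987, Proposition 3.2.) Let $W=\sum_{j<l}W_{jl}$, where $W_{jl}=W_{lj}$ depends on the $j$th and $l$th of a family of independent variables and has conditional mean zero given either one. Suppose $\mathrm{Var}\,W\to s^2>0$, and the sums over distinct indices of $EW_{jl}^4$, of $EW_{jl}^2W_{jk}^2$, and of $EW_{jk}W_{kl}W_{lr}W_{rj}$ tend to zero. Then $W$ converges in law to $N(0,s^2)$.

**(T4)** Let $u_i$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Under $N(0,\Sigma')$, the log-likelihood ratio against $N(0,\Sigma)$ is distributed as $\frac12\sum\{u_iZ_i^2-\log(1+u_i)\}$. If $\Sigma,\Sigma'\succeq\mathbf I$, the total variation distance is at most $\|\Sigma'-\Sigma\|_F$.

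Let $\phi(t)=(h_q^{1/2}v_q(t))_q$, so that $|\phi|^2\lesssim J$. Let $B$ have rows $N^{-1/2}\phi(t_j)^T$, and put $\Xi=B^TB-\mathrm{diag}(h_q)$. Multiplying $V^TV+\Lambda^{-1}$ on both sides by $\mathrm{diag}\{(h_q/N)^{1/2}\}$ gives $\mathbf I+\Xi$. Therefore
$$\log\det\Sigma=2I_N+\log\det(\mathbf I+\Xi),\qquad H:=\mathbf I-\Sigma^{-1}=B(\mathbf I+\Xi)^{-1}B^T.$$
By (T2), the event $\|\Xi\|\le1/2$ is overwhelming. On this event,
$$H_{jj}\lesssim J/N,\qquad\log\det\Sigma\ge2I_N+\mathrm{tr}\,\Xi-\|\Xi\|_F^2,\qquad\mathrm{tr}\,H\le J+\sum_q(1-h_q)\Xi_{qq}.$$
The last bound follows from $\mathrm{tr}\,H=\mathrm{tr}\{\mathbf I-(\mathbf I+\Xi)^{-1}\mathrm{diag}(1-h_q)\}$ and $(\mathbf I+\Xi)^{-1}\succeq\mathbf I-\Xi$. The two terms linear in $\Xi$ are centered with variance $O(J^2/N)$, and $E\|\Xi\|_F^2\lesssim J^2/N$. Since $R_N\asymp\sqrt J+J^2/N$,
$$\log\det\Sigma\ge2I_N-O_P(R_N),\qquad\mathrm{tr}\,H\le J+O_P(R_N).\tag{A.1}$$

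Finally, let $k(s,t)=\sum k_qv_q(s)v_q(t)$ with $0\le k_q\le d_q$. By (C2), (3.1) and (3.2),
$$\sup_s\int k^2(s,t)\,d\nu(t)\lesssim1/n,\qquad\sup k^2\lesssim L/n.\tag{A.2}$$
Hence the quantities
$$\frac n{N^2}\iint k^4,\qquad\frac nN\int\Big(\int k^2\Big)^2,\qquad n\sum k_q^4\tag{A.3}$$
are $O\{L/(nN^2)\}$, $O\{1/(nN)\}$ and $O(\tau^2)$, respectively. All three are polynomially small.

### Proof of Lemma 1

Draw $C$ independent copies of $W$, and split each density into $f_w1\{f_w\le e^ur\}$ and a remainder. The remainders contribute at most $2\eta$ to the expected $L^1$ error. The average of the first parts has pointwise variance at most $e^ur\bar f/C$, where $\bar f$ is the density of $\bar F$. Its expected $L^1$ error is at most $(e^u/C)^{1/2}$ by the Cauchy–Schwarz inequality. Some realization has error at most the expectation. ∎

### Proof of Theorem 1: upper bound

Let $\bar F$ be the continuous mixture in Section 3.2, and put $I'=\frac12\sum\log(1+x_q-d_q)$. Then
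$$I_N-I'\ge\tfrac12\sum d_q(1-h_q)\ge D-\tau J/2=\{1-o(1)\}D.$$

Let $\iota$ be the log-likelihood ratio of the sampled class against $\bar F$. Given the times, let $K'$ be the covariance matrix of the class mean and $\Gamma\succeq\mathbf I$ the error covariance. Let $\kappa_j$ be the eigenvalues of $\Gamma^{-1/2}K'\Gamma^{-1/2}$. Diagonalization shows that $\iota$ is distributed as
$$\sum_j\left[\tfrac12\log(1+\kappa_j)+\{\kappa_j/(1+\kappa_j)\}^{1/2}Z_jZ_j'\right]$$
with independent standard normal variables. For $s,h\in[0,1)$,
$$Ee^{s\sqrt hZZ'}=(1-s^2h)^{-1/2}\le(1-h)^{-s^2/2}.$$
Thus $E(e^{s\iota}\mid t)\le\det(\mathbf I+K')^{(s+s^2)/2}$.

By the Cauchy–Binet formula and orthonormality, a principal minor of $V^TV$ of order $k$ has mean $N(N-1)\cdots(N-k+1)\le N^k$. It follows that $E\det(\mathbf I+K')\le e^{2I'}$. Jensen's inequality now gives $Ee^{s\iota}\le e^{sI'+s^2I_N}$. Taking $s=\ell/\sqrt{I_N}$, we obtain
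$$\Pr(\iota>I'+2\ell\sqrt{I_N})\le e^{-\ell^2}.$$
By Lemma 1, $\bar F$ is within $o(1/n)$ of a working independence model with
$$\log C\le I'+\tilde O(\sqrt J).\tag{A.4}$$
The same argument with all $d_q=0$ approximates $P$ itself within $o(1/n)$, with $I_N$ in place of $I'$.

It remains to compare $\bar F^n$ with $P^n$. Given all the times, their covariance matrices differ by a block diagonal matrix $W$. Its diagonal is zero, and the other entries of block $i$ are $k(t_{ij},t_{il})/N$ with $k_q=d_q$.

By (3.1), $E\|W\|_F^2\to8z^2$. The variance of $\|W\|_F^2$ is bounded by a multiple of the first two quantities in (A.3). In $E\,\mathrm{tr}\,W^4$, the terms with two, three and four distinct indices are bounded by multiples of the three quantities in (A.3). Thus $\|W\|_F^2\to8z^2$ and $\|W\|\to0$ in probability.

Since $\Sigma\succeq\mathbf I$, the eigenvalues in (T4) satisfy $\max|u_i|=o_P(1)$ and $s^2:=\frac12\sum u_i^2\le4z^2+o_P(1)$. By Lyapunov's theorem, the log-likelihood ratio is asymptotically $N(s^2/2,s^2)$. The conditional total variation distance is therefore $2\Phi(s/2)-1+o_P(1)$, and
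$$\mathrm{TV}(P^n,\bar F^n)\le2\Phi(z)-1+o(1).$$
Apply the construction with any $z'<z$, and let $z'\uparrow z$. This proves the upper bound.

### Proof of Theorem 1: lower bound

Let $F$ be a mixture of $C$ classes with arbitrary conditional densities. Replace each response outside $[-\ell,\ell]$ by an independent uniform variable on $[-1,1]$. This operation cannot increase total variation. It preserves independence within classes and changes $P^n$ by $o(1)$. We may therefore assume that every class is supported on $|y|\le\ell$, while leaving $P$ unchanged.

Call a class $f$ *regular* if it is supported on $|y|\le\ell$, or if $f(\cdot\mid t)=N\{m(t),1\}$ with $|m|\le\ell$. Write $m(t)$ and $s(t)$ for its conditional mean and variance, and put $e_j=y_j-m(t_j)$. Let $m_q=\langle m,v_q\rangle$, and let $m^\perp$ be the part of $m$ orthogonal to $v_1,\dots,v_{\bar q}$. Define
$$A=N\sum_q(1-h_q)m_q^2+N\|m^\perp\|^2,\qquad S=N\|s-1\|^2,$$
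$$m^\circ=\sum_qh_qm_qv_q,\qquad w=m-m^\circ.$$
Note that $N\|w\|^2\le A$. We also consider the condition
$$\nu(|m^\circ|>3\ell)\le N^{-3}.\tag{A.5}$$

The next lemma shows that a class can cover only a small part of $P$ unless $A$ is below $J$. Lemma 3 then supplies a statistic that detects such a shortfall.

**Lemma 2** *Uniformly over classes $f$ supported on $|y|\le\ell$ and satisfying (A.5), with $f^N$-probability tending to one,*
$$2\log(f^N/p)\ge2I_N+\min(A-J,0)+\frac S{16\ell^2}-\ell^9R_N.$$

*Proof.* Put $\eta(t)=\{s(t)-1\}/(4\ell^2)$, so that $|\eta|\le1/4$. Let $r$ be the product of the normal densities with means $m(t_j)$ and variances $1/\{1-\eta(t_j)\}$. Under $f^N$, the event $\log(f^N/r)<-\ell$ has probability at most $1/N$. Moreover,
$$2\log(r/p)=\log\det\Sigma+(y^T\Sigma^{-1}y-|e|^2)+\sum_j\left[\log\{1-\eta(t_j)\}+\eta(t_j)e_j^2\right].\tag{A.6}$$
The last sum has mean at least $N\int\{\eta(s-1)-\eta^2\}\,d\nu\ge S/(8\ell^2)$ and variance $O(S)$.

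For the middle term, use
$$y^T\Sigma^{-1}y=\min_\xi\{|y-V\xi|^2+\xi^T\Lambda^{-1}\xi\}.$$
The vector $\xi^\circ=(h_qm_q)_q$ satisfies $\Lambda^{-1}\xi^\circ=(N\langle w,v_q\rangle)_q$ and $\xi^{\circ T}\Lambda^{-1}\xi^\circ=A-N\|w\|^2$. Put $\mathbf w=(w(t_j))_j$ and $\zeta=B^T\mathbf w-EB^T\mathbf w$. Completing the square around $\xi^\circ$ gives the identity
$$\begin{aligned}y^T\Sigma^{-1}y-|e|^2={}&A+(|\mathbf w|^2-N\|w\|^2)+2e^T\mathbf w-e^THe\\&-2\zeta^T(\mathbf I+\Xi)^{-1}B^Te-\zeta^T(\mathbf I+\Xi)^{-1}\zeta.\end{aligned}$$
We bound its terms, working on the event $\|\Xi\|\le1/2$ where needed.

- We have $|w|\le4\ell$ outside the exceptional set in (A.5), and $|w|\lesssim\ell\sqrt J$ everywhere. Hence $\mathrm{Var}|\mathbf w|^2\le N\int w^4\,d\nu\lesssim\ell^2A+\ell^4$.
- The variable $e^T\mathbf w$ is centered with variance at most $\ell^2A$.
- We have $E|\zeta|^2\le\int|\phi|^2w^2\,d\nu\lesssim AJ/N$. Given the times, the term involving both $\zeta$ and $e$ is centered with variance $O(\ell^2|\zeta|^2)$.
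- Given the times, $e^THe$ has variance $O(\ell^4\|H\|_F^2)=O(\ell^4J)$. Its conditional mean is at most $\mathrm{tr}\,H+O(J/N)\sum_j|s(t_j)-1|$, and the last sum has mean at most $\sqrt{NS}$.

Combine these bounds with (A.1) and (A.6). By the inequalities of Markov and Chebyshev, with probability tending to one uniformly in $f$,
$$2\log(f^N/p)\ge2I_N+A-J+\frac S{8\ell^2}-\ell^3\left\{R_N+\sqrt A+\frac{AJ}N+\sqrt S\Big(1+\frac J{\sqrt N}\Big)\right\}.$$
The error involving $S$ is at most $S/(16\ell^2)+O(\ell^8R_N)$. The error involving $A$ is $O(\ell^3R_N)$ if $A\le2J$, and is at most $A/2$ otherwise. The lemma follows. ∎

**Lemma 3** *Put $k_q=d_q(1-h_q)$. There is a statistic $U$ with the following property. If the $n$ curves are drawn independently from regular classes with $A\le2J$ and $S\le16\ell^2J$, then*
$$U-\sum_{i=1}^n\sum_qk_qNm_{iq}^2\longrightarrow N(0,16z^2)$$
*in law, uniformly over the classes.*

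*Proof.* Consider one curve, and define
$$\tilde m_r(t)=r^{-1}\sum_{j\le r}y_j\phi(t_j)^T\phi(t).$$
This estimator has mean $m^\circ(t)$ and variance $O(\ell^2J/r)$. Put $N_0=\lceil\sqrt{JN}\rceil$ and $N_1=N-N_0$. Let $\hat m$ be $\tilde m_{N_0}$ truncated to $[-\ell,\ell]$, and let $u=m-\hat m$. Then $|u|\le2\ell$, and
$$E\|u\|^2\lesssim A/N+\ell^2J/N_0$$
is polynomially small.

For $j>N_0$, put $a_{jq}=\{y_j-\hat m(t_j)\}v_q(t_j)+\langle\hat m,v_q\rangle$. Given $\hat m$, its mean is $m_q$. Let $U$ be the sum over the curves of
$$\frac N{N_1(N_1-1)}\sum_{\substack{j,l>N_0\\j\ne l}}\sum_qk_qa_{jq}a_{lq}.$$

Apply the Hoeffding decomposition to each curve, given $\hat m$. The constant term is $\sum k_qNm_q^2$. The linear term has variance
$$O\Big(\ell^2\sum k_q^2Nm_q^2\Big)=O(\ell^2\tau^2J).$$
The kernel of the quadratic term is the degenerate projection of $\{e_j+u(t_j)\}\{e_l+u(t_l)\}k(t_j,t_l)$. By (A.2), it differs from $e_je_lk(t_j,t_l)$ by a degenerate kernel with second moment $O(\ell^2\|u\|^2/n)$.

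These error terms are centered and independent across curves. Their total variance is $O(\ell^2J/L+\ell^2\max_iE\|u_i\|^2)=o(1)$. It remains to consider
$$\frac N{N_1(N_1-1)}\sum_i\sum_{j\ne l}e_{ij}e_{il}k(t_{ij},t_{il}).$$
Its variance is
$$\{2+o(1)\}\sum_i\iint s_i(t)s_i(t')k^2(t,t')\,d\nu(t)\,d\nu(t').$$
By (A.2), replacing each $s_i$ by 1 changes this by $O(\ell^3\sqrt{J/N})$. Also $n\sum k_q^2=8z^2+O(n\tau^2J)\to8z^2$. The variance therefore tends to $16z^2$.

The three sums in (T3) are at most $O(\ell^8)$ times the three quantities in (A.3). For the last one, note that a cycle of four distinct indices contributes a multiple of $\mathrm{tr}\{(s_i^{1/2}ks_i^{1/2})^4\}\le\ell^8\sum k_q^4$, where $k$ acts as an integral operator. The lemma follows from (T3). ∎

We now construct the test. Suppose that
$$\log C\le I_N-D-\ell^{10}R_N.\tag{A.7}$$
Let $\mathcal B$ be the set of single-curve data for which
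$$\max_c(f_c^N/p)\ge CnN\qquad\text{or}\qquad\nu(|\tilde m_N|>2\ell)>N^{-3}/2.$$
For a regular class, Bernstein's inequality gives $\Pr\{|\tilde m_N(t)-m^\circ(t)|>\ell\}\le2e^{-c_1N/J}$ for each $t$, with a constant $c_1>0$. By Fubini's theorem and Markov's inequality, the event
$$\nu(|\tilde m_N-m^\circ|>\ell)\le N^{-3}/2\tag{A.8}$$
is overwhelming.

*Behavior under $P$.* Given its path, a curve comes from a normal class with $m=X$, $S=0$ and $A=\sum h_qZ_q^2$. Both $X$ and $X^\circ$ have covariance dominated by that of the original continuous process. By (T1) and the Gaussian tail of its supremum, the event $|X|,|X^\circ|\le\ell$ is overwhelming. So is the event $A\le2J$.

Markov's inequality and (A.8) now give $nP(\mathcal B)\to0$. The centering in Lemma 3 is $\sum_i\sum_qd_qh_qZ_{iq}^2$. It has mean $u_0=n\sum d_qh_q$ and variance at most $2n\tau^2J\to0$. Thus $U-u_0$ converges in law to $N(0,16z^2)$.

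*Behavior under $F$.* Condition on the $n$ class labels. Suppose first that one of the selected classes violates (A.5), or has $A\ge J-2D$, or has $S\ge16\ell^2J$. By (A.8), or by Lemma 2 and (A.7), its curve lies in $\mathcal B$ with probability tending to one.

Otherwise Lemma 3 applies. For each selected class put $\delta_q=h_q-(1-h_q)Nm_q^2$. Then $\delta_q\le h_q$ and $\sum\delta_q\ge J-A>\sum d_q$. Since $d_q<\tau$ implies $d_q=h_q$,
$$\sum d_q(\delta_q-d_q)=\tau\sum(\delta_q-d_q)+\sum(\tau-d_q)(d_q-\delta_q)\ge0.$$
The centering in Lemma 3 is therefore at most $u_0-n\sum d_q^2=u_0-8z^2$.

Reject $P$ if some curve lies in $\mathcal B$ or if $U<u_0-4z^2$. The rejection probability tends to $\Phi(-z)$ under $P^n$. It is at least $\Phi(z)-o(1)$ under $F^n$, uniformly in $F$. Hence (A.7) implies
$$\mathrm{TV}(P^n,F^n)\ge2\Phi(z)-1-o(1).$$
Apply this with any $z'>z$, and let $z'\downarrow z$. This gives the lower bound for $C_*$, and hence for $C_0$. The last assertion of Theorem 1 follows by comparing exponents. ∎

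### Proof of Theorem 2: lower bounds

We compare all classes with one auxiliary normal law whose small eigenvalues have been raised to a common level. This use of an auxiliary law is modeled on converse arguments in channel coding (Polyanskiy et al., 2010).

**Lemma 4** *Suppose $\alpha\ge2$, $0<\theta=O(1)$, $2Q\le M\le N^{1-\delta}$ and $\theta^2M\ge N^\delta$ for a fixed $\delta>0$. Put*
$$g(x)=\log(1+x)-\frac x{1+\theta},\qquad\Theta=\frac12\sum_{q\le M}g(x_q\wedge\theta)-\frac Q2g(\theta).$$
*If $\log C\le\Theta-\eta\theta^2M$ for a fixed $\eta>0$, then $\mathrm{TV}(P,F)\to1$ uniformly over the models (2.2).*

*Proof.* Note that $g(0)=0$ and $0\le g'\le\theta$ on $[0,\theta]$. Also $\theta N\ge N^{1/2+\delta}$ and $J\lesssim\sqrt N$.

Let $V_M$ consist of the first $M$ columns of $V$. Condition on times for which $\|N^{-1}V_M^TV_M-\mathbf I\|\le1/\ell$ and $\mathrm{tr}\,H\lesssim J$. This event is overwhelming. Choose an orthonormal basis $O$ of the column space of $V_M$ such that $O^T\Sigma O=\mathrm{diag}(1+\kappa_q)$ in decreasing order. Then $\kappa_q\ge(1-1/\ell)x_q$, and every row of $O$ has squared length at most a constant times $M/N$.

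Let $p'$ be the density of $y'=O^Ty$ under $P$. Let $\tilde p$ be the product of the $N\{0,1+\max(\kappa_q,\theta)\}$ densities. By (T4), under $P$ the variable $\log(p'/\tilde p)$ has mean $\frac12\sum\{g(\theta)-g(\kappa_q\wedge\theta)\}$ and variance at most $\theta^2M$. Hence the set $\mathcal A$ defined by
$$\max_j|y_j|\le\ell,\qquad\log\frac{p'}{\tilde p}\le\frac12\sum_{q\le M}\{g(\theta)-g(x_q\wedge\theta)\}+\frac{2\theta^2M}\ell$$
satisfies $P(\mathcal A)\to1$.

A class $c$ has law $N(m,\Gamma+K_c)$, where $\Gamma=\mathrm{diag}(s_j)$ and $K_c$ is positive semidefinite of rank at most $Q$. We find a set $\mathcal B_c$ such that, uniformly in the class, $\mathcal A\setminus\mathcal B_c$ has class probability $o(1)$ and
$$P(\mathcal A\cap\mathcal B_c)\le\exp\{-\Theta+o(\theta^2M)\}.\tag{A.9}$$

*Case 1: some $s_j>\ell^4$.* The class gives $\mathcal A$ probability $O(1/\ell)$. Take $\mathcal B_c$ empty.

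*Case 2: all $s_j\le\ell^4$ and $\sum(s_j-1)_+>\theta N/\ell$.* Put $\mathcal I=\{j:s_j>1\}$, and let $\Sigma_{\mathcal I}$ be the corresponding principal submatrix. Take
$$\mathcal B_c=\{y_{\mathcal I}^T\Sigma_{\mathcal I}^{-1}y_{\mathcal I}>|\mathcal I|+\theta N/(2\ell)\}.$$
Under $P$ the quadratic form is chi-squared, so $P(\mathcal B_c)\le\exp(-c_2\theta^2N/\ell^2)$ for a constant $c_2>0$. This implies (A.9), since $\Theta\le\theta^2M$.

By (T1), the quadratic form is stochastically at least as large under the class as under $N(0,\Gamma)$. Interlacing gives $\mathrm{tr}(\mathbf I-\Sigma_{\mathcal I}^{-1})\le\mathrm{tr}\,H$. Under $N(0,\Gamma)$, the form therefore has mean at least $|\mathcal I|+\theta N/\ell-O(\ell^4J)$ and variance at most $2\ell^8N$. Thus $\mathcal B_c$ has class probability tending to one.

*Case 3: all remaining classes.* Let $\Pi$ be an orthogonal projection of rank $M-Q$ in $\mathbb R^M$ that annihilates $O^TK_cO$. Take
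$$\mathcal B_c=\{|\Pi(y'-O^Tm)|^2\le(M-Q)(1+\theta/\sqrt\ell)\}.$$
By the bound on the rows of $O$, the squared norm has class mean at most $M-Q$ plus a constant times $\theta M/\ell$. Its variance is at most $2\ell^8M$. Thus $\mathcal B_c$ has class probability tending to one.

Under $\tilde p$, the covariance of $y'$ is at least $(1+\theta)\mathbf I$. By (T1) and the Chernoff bound for a chi-squared lower tail, the $\tilde p$-probability of $\mathcal B_c$ is at most
$$\exp\left[-\tfrac12(M-Q)\{g(\theta)-g(\theta/\sqrt\ell)\}\right].$$
Here $g(\theta/\sqrt\ell)\le\theta^2/\sqrt\ell$. Multiplying by the bound for $p'/\tilde p$ on $\mathcal A$ gives (A.9).

The set $\mathcal A\setminus\bigcup_c\mathcal B_c$ now has $P$-probability tending to one and $F$-probability tending to zero. Integrating over the times proves the lemma. ∎

For part (a), fix $\theta$ and $T$, and take $M=\lfloor Tb^{1/\alpha}\rfloor$. Then
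$$\Theta/b^{1/\alpha}\to\frac12\int_0^Tg(u^{-\alpha}\wedge\theta)\,du.$$
Letting $\theta\to\infty$ and then $T\to\infty$ gives $\log C_Q\ge\{1-o(1)\}I_N$.

For part (b), put $q_0=(\alpha-1)Q/\alpha$, $\theta=bq_0^{-\alpha}$ and $M=\lfloor Tq_0\rfloor$, with $T$ fixed and large. Both $\theta$ and $1/(\theta^2Q)$ are polynomially small, so Lemma 4 applies. On $[0,\theta]$ we have $g(x)=\theta x-x^2/2+O(\theta^3)$. Therefore
$$\frac{2\Theta}{\theta^2q_0}\to\frac12+\int_1^T\Big(u^{-\alpha}-\frac{u^{-2\alpha}}2\Big)du-\frac\alpha{2(\alpha-1)}.$$
As $T\to\infty$, the right side tends to $\alpha/\{2(\alpha-1)(2\alpha-1)\}$. Thus
$$\log C_Q\ge\{1-o(1)\}\frac{\theta^2Q}{4(2\alpha-1)},$$
which is the stated expression.

### Proof of Theorem 2: upper bounds

Part (a) follows from $C_Q\le C_0$.

For part (c), keep the first $Q$ eigenfunctions and add the pointwise variance of the remaining terms to the error variance. The covariance matrix then differs from $\Sigma$ only off the diagonal. The expected squared Frobenius norm of the difference is at most $\sum_{q>Q}x_q^2\lesssim N^2Q^{1-2\alpha}$. By (T4), the distance for one curve is polynomially small, hence $o(1/n)$.

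For part (b), use the construction and notation of Section 3.3. Let $\bar F$ be the mixture over $\Omega$.

*Comparison of $\bar F$ with $P$.* A uniformly random rank $r$ projection of a standard normal vector in $\mathbb R^m$ is rotation invariant, and its squared length is $\chi_r^2$. It is therefore distributed as a standard normal vector times the square root of an independent $\mathrm{Beta}\{r/2,(m-r)/2\}$ variable, interpreted as 1 when $r=m$.

It follows that under $\bar F$ the scores in block $l$ are standard normal variables multiplied by $\omega_l^{1/2}$, where $E\omega_l=1$ and $\mathrm{Var}\,\omega_l\le2/r_l$. The same holds in the last block, with $\omega_\infty=\chi^2_{r_\infty}/r_\infty$.

Let $K_l$ be the contribution of block $l$ to $K$. For every block, including the last,
$$E\|K_l\|_F^2\lesssim\sum_{q\in l}x_q^2+N^{-1}\Big(\sum_{q\in l}x_q\Big)^2\lesssim\theta^2r_l.$$
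By convexity and (T4),
$$\mathrm{TV}(P,\bar F)\le\sum_lE|\omega_l-1|\,E\|K_l\|_F\lesssim\ell^2\theta=o(1/n).$$

*Sampling from $\bar F$.* Put $K_\Omega=V\Lambda^{1/2}\Omega\Lambda^{1/2}V^T$ and
$$\Theta_\eta=\frac{\alpha\,\theta^2q_0}{4(\alpha-1)(2\alpha-1)}.$$
On block $l$, the squared Frobenius norm of $\Omega-\mathbf I$ equals $M_l^2/r_l-M_l$. By (T2) applied to $(v_q)_{q\le M}$, the part of $K_\Omega-K$ coming from $q\le M$ has, on an overwhelming event, squared Frobenius norm at most
$$(1+1/\ell)^2\sum_lM_l\bar x_l(\theta-\bar x_l)\sim\sum_{q>q_0}x_q(\theta-x_q)\sim4\Theta_\eta.$$
Given the times, the part coming from $q>M$ has expected squared Frobenius norm
$$\frac{(\mathrm{tr}\,K_\infty)^2+\mathrm{tr}\,K_\infty^2}{r_\infty}\lesssim\ell\,\theta^2Q\,N^{-(\alpha-1)/5}.$$
By Markov's inequality, $\|K_\Omega-K\|_F^2\le\{4+o(1)\}\Theta_\eta$ outside an event of polynomially small probability.

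Next apply (T2) to $(x_q^{1/2}v_q)_{q>q_0}$. On an overwhelming event, the part of $K$ coming from $q>q_0$ has operator norm at most $2/\ell$. On that event $K_\Omega-K\succeq-(2/\ell)\mathbf I$.

The eigenvalues in (T4) thus satisfy $u_i\ge-2/\ell$ and $\sum u_i^2\le\{4+o(1)\}\Theta_\eta$. The log-likelihood ratio of the class against $p$ consequently has conditional mean at most $\{1+o(1)\}\Theta_\eta$ and variance $O(\Theta_\eta)$. By Chebyshev's inequality, it exceeds its mean by $\Theta_\eta/\ell$ with polynomially small probability.

Lemma 1 with $r=p$ now gives a mixture within $o(1/n)$ of $\bar F$, with $\log C\le\{1+o(1)\}\Theta_\eta$. Letting $\eta\downarrow0$ gives the stated constant. ∎

### Proof of Corollary 1

The upper bounds above, with $d_q=0$ in (A.4), approximate each true component within $o(1/n)$. Mix these approximations with the true weights. The numbers of classes add, which gives the required upper bound.

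Conversely, suppose $\log C$ is at most $1-\delta$ times the expression for a component $P_k$ with weight $\pi_k$. Theorem 1 with $n=1$ and arbitrary $\varepsilon$, or Lemma 4, gives $\mathrm{TV}(P_k,F)\to1$. Some set therefore has $P_k$-probability tending to one and $F$-probability tending to zero. Under the true mixture its probability is at least $\pi_k-o(1)$. Since $n\to\infty$, the fraction of curves in this set distinguishes the two laws with error probabilities tending to zero. ∎
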